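# The Price of Successive Acceptance in PAC Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

A successive acceptance algorithm for Combinatorial Pure Exploration (CPE) builds its output by adding arms irrevocably. We ask whether one such algorithm can accept its $k$-th arm, for every $k$, almost as early as an algorithm designed for that $k$ alone. In the PAC setting the answer is negative, because an early acceptance restricts later choices and may use up the permitted error. We determine the worst-case slowdown in the high-confidence limit. For $n$ arms and solutions of size at most $d$ it is $O(nd)$, and shortest path problems attain this bound up to logarithmic factors. If the algorithm is allowed an error of $(1+\gamma)\epsilon$ while its competitors are held to $\epsilon$, where $\gamma\le\sqrt{nd}$, the slowdown is $\widetilde\Theta(\min\{nd,\sqrt{nd}/\gamma\})$. For matroids, the worst-case slowdown with no extra error is $\Theta(d)$, however large the number of arms.

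## 1 Introduction

In combinatorial pure exploration, a learner samples $n$ arms with unknown expected rewards in order to select a good set of arms from a known decision class. For instance, the arms may be the links of a network, and the decision class may consist of the routes between two servers. In the PAC setting, the selected set must be within $\epsilon$ of the optimum with probability at least $1-\delta$.

The CSALE algorithm of Ben-David and Sabato (2022) solves this problem by successive acceptance. It adds arms to its output one by one, and each acceptance rules out the solutions that do not contain the accepted arm. Their analysis concerns the total number of samples and oracle calls. However, the acceptance times are of interest in themselves: a link that is certain to be in the output can be reserved while the other links are still being measured.

Although CSALE is a PAC algorithm, the only arms that it accepts early are those shared by all optimal solutions. The PAC requirement permits more, since the accepted arms only need to extend to some $\epsilon$-optimal solution. This freedom can make the first acceptance much cheaper, but it may also make the next one much more expensive. We therefore ask how well a single algorithm can compete, for all $k$ at once, with the fastest possible acceptance of $k$ arms. We call the best competitive ratio the *price of successive acceptance*.

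In this work, we determine the worst-case price as $\delta\to0$. Below, $d$ is the maximal size of a solution and $\widetilde\Theta$ hides powers of $\log n$.

| Decision classes | Error allowed to the algorithm | Worst-case price |
|---|---|---|
| General, or paths | $\epsilon$ | $\widetilde\Theta(nd)$ |
| General, or paths | $(1+\gamma)\epsilon$, with $0<\gamma\le\sqrt{nd}$ | $\widetilde\Theta(\min\{nd,\sqrt{nd}/\gamma\})$ |
| Matroids of rank $d$, any $n$ | $\epsilon$ | $\Theta(d)$ |

The upper bounds hold for all $n$ and $d$. The first two lower bounds hold for $C\log n\le d\le n/(C\log n)$, where $C$ is a universal constant.

The first upper bound is attained by accepting only arms that are shared by all optimal solutions, and then finishing in one batch. Thus, in the worst case, the restriction adopted by CSALE loses only logarithmic factors. On matroids the same restriction can lose a factor of $\Omega(n)$, even for $d=2$, and our algorithm avoids this loss.

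## 2 Related Work

CPE is due to Chen et al. (2014). Sharper instance-dependent bounds were obtained by Chen et al. (2017), Cao and Krishnamurthy (2019) and Katz-Samuels et al. (2020). These bounds concern the time at which the entire solution is returned.

For a fixed $k$, accepting $k$ arms is an identification problem with several correct answers. Degenne and Koolen (2019) found the asymptotic complexity of such problems, and our benchmark is an instance of their formula. Their result does not address a sequence of answers that must be consistent with each other.

Minimizing all output times simultaneously was proposed by Kano et al. (2019), for finding arms above a threshold. They nearly match the individual lower bounds with a single algorithm. Xing and Fellouris (2026) obtain simultaneous asymptotic optimality for signal detection in multiple streams. In both problems, correct outputs never conflict. Our lower bounds show that no comparable guarantee exists for PAC-CPE.

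Our notion of competitiveness comes from incremental optimization (Mettu and Plaxton 2003), and we use the standard doubling technique of that area (see Chrobak et al. 2008). The division into a pilot stage and a verification stage follows Karnin (2016) and Chen et al. (2017). One step of the matroid upper bound adapts the midpoint argument of Kasperski and Zieliński (2006) for minmax regret. The matroid lower bound uses the disjoint decoding pairs of the Hadamard code.

## 3 Setting and Notation

The arms are $[n]=\{1,\dots,n\}$. As in Chen et al. (2017), rewards are Gaussian with unit variance and an unknown mean vector $\mu\in\mathbb R^n$. The decision class is $\mathcal M\subseteq2^{[n]}$, and $d=\max_{M\in\mathcal M}|M|$. We assume that $|\mathcal M|\ge2$ and that no arm belongs to all of its members. Write $x(M)=\sum_{a\in M}x_a$ and $\mathcal M[A]=\{M\in\mathcal M: A\subseteq M\}$. The *loss* of a nonempty family $F\subseteq\mathcal M$ at $\lambda\in\mathbb R^n$ is
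$$\ell_F(\lambda)=\max_{M\in\mathcal M}\lambda(M)-\max_{M\in F}\lambda(M).$$

An algorithm, possibly randomized, receives $\delta$ and maintains a nonempty family $F$ of candidate outputs. This family starts as $\mathcal M$ and can only shrink. The *accepted arms* are those common to all members of $F$. The *level* of $F$ is the number of accepted arms if $|F|\ge2$, and is $d$ if $|F|=1$. Let $\tau_k$ be the number of pulls made until the level is at least $k$.

The algorithm is *$\epsilon$-correct* if for every $\mu$ and $\delta$, with probability at least $1-\delta$, every family it holds has $\ell_F(\mu)\le\epsilon$. For algorithms that end with a single set, this is the usual PAC requirement.

For $w\in\mathbb R_{\ge0}^n$, let $|w|=\sum_aw_a$ and $\|z\|_w^2=\sum_aw_az_a^2$. We say that $w$ *$\epsilon$-certifies* $F$ at $\mu$ if
$$\ell_F(\lambda)\le\epsilon\quad\text{whenever }\|\lambda-\mu\|_w\le1.$$
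This property is preserved when $w$ or $F$ is enlarged. Two solutions differ in at most $2d$ arms, so the Cauchy–Schwarz inequality gives, for $s>0$,
$$\ell_{\{M\}}(\mu)\le\epsilon-s\quad\Longrightarrow\quad (2d/s^2)\mathbf 1\ \ \epsilon\text{-certifies }\{M\}.\tag{1}$$

Fix $\epsilon>0$. For $k\in[d]$, define
$$T_k=T_k(\mu)=\min\{|w|: w\ \epsilon\text{-certifies at }\mu\text{ a family of level at least }k\}.$$
The minimum is attained, since by the continuity of $\ell_F$ the certificates of $F$ form a closed set. Let $(v_k,G_k)$ be a minimizing vector and family. The zero vector certifies no $F\ne\mathcal M$. Together with (1), this gives
$$0<T_1\le\dots\le T_d\le 2nd/\epsilon^2.$$

Let $\Lambda=2\ln(1/\delta)$. As verified in Section 5, $\Lambda T_k$ is asymptotically the optimal value of $\mathbb E\tau_k$ for $\epsilon$-correct algorithms. For $\gamma\ge0$, the *price* of the instance is
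$$\Pi_\gamma=\inf\ \limsup_{\delta\to0}\ \max_{k\in[d]}\frac{\mathbb E_\mu\tau_k}{\Lambda T_k},$$
where the infimum is over $(1+\gamma)\epsilon$-correct algorithms. We interpret $1/0$ as $\infty$.

## 4 The PSA Algorithm

An *$\epsilon$-schedule* for $\mu$, of length $K\le d$, is a sequence $(w_k,F_k)_{k\le K}$ such that
$$w_1\le\dots\le w_K,\qquad F_1\supseteq\dots\supseteq F_K,$$
each $F_k$ has level at least $k$, and $w_k$ $\epsilon$-certifies $F_k$ at $\mu$. A *planner* maps each mean vector to a schedule for it. Our planners are constructed in Section 5.

The algorithm, Planned Successive Acceptance (PSA), estimates the means from a small pilot sample and follows the schedule planned for the estimate. It verifies every step before taking it. The verification has a margin, which ensures that the solution can still be completed if a later step fails.

> **Algorithm 1: PSA**
>
> **Input:** $\delta$, an accuracy $\epsilon'>0$, and a planner of $\epsilon'$-schedules of length $K$.
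>
> 1. Set $\beta=\sqrt n+\sqrt{2\ln((d+1)/\delta)}$, $\alpha=(\Lambda^{1/2}+\Lambda^{1/3})^2$, $F=\mathcal M$ and $s=\epsilon'$.
> 2. Pull each arm $\lceil\Lambda^{1/2}\rceil$ times. Let $\nu$ be the empirical means, rounded to multiples of $1/\Lambda$. Obtain the schedule $(w_k,F_k)_{k\le K}$ for $\nu$.
> 3. For $k=1,\dots,K$:
>    - Bring the number of post-pilot pulls of each arm $a$ to $N_a=\lfloor\alpha w_{k,a}\rfloor+1$. Let $\hat\mu$ be the empirical means of these pulls.
>    - If $\ell_{F_k}(\lambda)\le\epsilon'$ whenever $\|\lambda-\hat\mu\|_N\le\beta+1$, set $F=F_k$ and $s=\min\{\epsilon',|N|^{-1/2}\}$. Otherwise, exit the loop.
> 4. If $|F|>1$, take $\lceil2d\beta^2/s^2\rceil$ fresh samples of each arm and keep only the empirically best member of $F$.
> 5. Return the member of $F$.

## 5 Analysis

The following two results reduce our question to one about schedules. Their proofs use standard techniques and appear in Appendix A.

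**Theorem 5.1.** *Suppose that the planner's $|w_K(\nu)|$ is bounded over $\nu$. Then PSA is $\epsilon'$-correct. If, for some $k$ and $\rho$, we have $|w_k(\nu)|\le\rho T_k(\nu)$ for all $\nu$, then for all $\mu$,*
$$\limsup_{\delta\to0}\mathbb E_\mu\tau_k/\Lambda\le\rho T_k(\mu).$$

**Lemma 5.2.** *Let $y_1,\dots,y_K\ge0$, with $y_K>0$. Suppose that every $\epsilon'$-schedule of length $K$ for $\mu$ has $\sum_ky_k|w_k|\ge c$. Then every $\epsilon'$-correct algorithm satisfies*
$$\liminf_{\delta\to0}\sum_ky_k\,\mathbb E_\mu\tau_k/\Lambda\ge c.$$
*In particular, if $\epsilon'=(1+\gamma)\epsilon$, then $\Pi_\gamma\ge c/\sum_ky_kT_k$.*

Apply the theorem to the planner that repeats $(v_k,G_k)$ $k$ times, and the lemma with a single nonzero weight. This confirms that $\Lambda T_k$ is the optimal time for each individual $k$. We now state the simultaneous guarantees.

**Theorem 5.3.** *For every instance and every $\gamma\ge0$,*
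$$\Pi_\gamma=O\big(\min\{nd,\ 1+\sqrt{nd}/\gamma\}\big).$$

**Theorem 5.4.** *If $\mathcal M$ is the set of bases of a matroid, then $\Pi_0=O(d)$.*

The constants are universal, and PSA attains both bounds without knowing $\mu$. The following example shows that Theorem 5.4 requires accepting arms that some optimal solutions omit.

**Example 5.5.** Let a solution consist of one arm from $\{1,2\}$ and one from $\{3,\dots,n\}$, where $n\ge4$, and let all means be equal. This is a matroid of rank $2$, and no arm is shared by all optimal solutions. Giving weight $2/\epsilon^2$ to arms $1$ and $2$ certifies $\mathcal M[\{1\}]$, so $T_1\le4/\epsilon^2$. A certificate of a complete solution must give weight at least $1/\epsilon^2$ to every omitted arm, so $T_2\ge(n-2)/\epsilon^2$. An algorithm that accepts nothing before it finishes therefore has a ratio of $\Omega(n)$, whereas $\Pi_0=O(1)$. ∎

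Certificates are invariant under the rescaling $(\mu,\epsilon,w)\mapsto(\mu/\epsilon,1,\epsilon^2w)$. We therefore set $\epsilon=1$ when constructing or bounding schedules, here and in Section 6. "Certifies" then means "$1$-certifies".

### General decision classes

The first lemma shows that a cheap certificate implies a wide margin.

**Lemma 5.6.** *Suppose that $w\ne0$ $\epsilon'$-certifies $F$ at $\mu$, and that $\|\lambda-\mu\|_w\le\theta<1$. Then every $M\in\mathcal M\setminus F$ satisfies*
$$\lambda(M)\le\max_{M'\in F}\lambda(M')+\epsilon'-(1-\theta)|w|^{-1/2}.$$

*Proof.* Let $x=(1-\theta)|w|^{-1/2}$. Obtain $\lambda'$ from $\lambda$ by adding $x$ on $M$ and subtracting $x$ elsewhere. Then $\|\lambda'-\mu\|_w\le1$, so some $M'\in F$ satisfies
$$\epsilon'\ge\lambda'(M)-\lambda'(M')=\lambda(M)-\lambda(M')+x|M\triangle M'|.$$
Since $M\ne M'$, the claim follows. ∎

*Proof of Theorem 5.3.* By Theorem 5.1, it suffices to construct a schedule of length $d$ with the stated ratio for every $\mu$.

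Let $p$ be the number of indices $k$ with $T_k<1/16$. For $j\le p$, Lemma 5.6 with $\theta=1/2$ shows that if $\|\lambda-\mu\|_{4v_j}\le1$, then $G_j$ contains *every* solution that is $1$-optimal at $\lambda$. These families can therefore be combined by doubling.

For $k\le p$, let $i(k)=\lceil\log_2T_k\rceil$. For each value $i$ that occurs, let $j_i$ be the largest $k\le p$ with $i(k)=i$. With $i$ ranging over the values that occur, set
$$w_k=4\sum_{i\le i(k)}v_{j_i},\qquad F_k=\bigcap_{i\le i(k)}G_{j_i}.$$
If $\|\lambda-\mu\|_{w_k}\le1$, then $F_k$ contains every solution that is $1$-optimal at $\lambda$. Its level is at least $j_{i(k)}\ge k$, and $|w_k|\le4\cdot2^{i(k)+1}\le16T_k$. In particular, $|w_p|\le1$. If $p=0$, set $w_0=0$ and $F_0=\mathcal M$. We complete this schedule in two ways.

*First completion.* Let $M^*$ be optimal at $\mu$, so that $M^*\in F_p$. For all $k>p$, set $F_k=\{M^*\}$ and $w_k=w_p+2d\mathbf 1$. By (1), this gives a $1$-schedule. For $k>p$,
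$$|w_k|\le1+2nd\le16(1+2nd)T_k.$$

*Second completion, for $\gamma>0$.* Let $t=1+\sqrt{2nd}/\gamma$, and let $p'\ge p$ be the number of indices with $T_k\le t$. For $p<k\le p'$, set
$$w_k=w_p+v_{p'},\qquad F_k=F_p\cap G_{p'}.$$
If $\|\lambda-\mu\|_{w_k}\le1$, then $G_{p'}$ contains a solution that is $1$-optimal at $\lambda$, and this solution also lies in $F_p$. Hence $w_k$ certifies $F_k$. Moreover, $|w_k|\le2t\le32tT_k$.

For all $k>p'$, set $F_k=\{M\}$, where $M\in F_{p'}$ is $1$-optimal at $\mu$, and set $w_k=w_{p'}+(2d/\gamma^2)\mathbf 1$. By (1), this gives a $(1+\gamma)$-schedule. For these indices $T_k>t$, so $|w_k|\le2t+t^2\le3tT_k$.

Taking the better of the two completions proves the theorem. ∎

### Matroids

For a matroid, we replace the families $G_k$ by subsets of one fixed optimal basis, chosen so that their losses can be added.

Order the arms by nonincreasing $\mu_a$, breaking ties once and for all. Let $P_a$ be the set of arms preceding $a$. For an independent set $I$, let $\mathcal M/I$ be the set of bases of the contraction by $I$, and define
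$$B_I=\{a: a\notin\operatorname{span}(I\cup P_a)\},\qquad R_I(\lambda)=\max_{C\in\mathcal M/I}\lambda(C)-\lambda(B_I).$$
The set $B_I$ is the greedy basis of the contraction. Thus it maximizes $\mu$ over $\mathcal M/I$, and it has $d-|I|$ arms. By definition $B_I\subseteq B_\emptyset$, so any union of such sets is independent.

**Lemma 5.7.** *If $A=\bigcup_iB_{I_i}$, then $\ell_{\mathcal M[A]}(\lambda)\le\sum_iR_{I_i}(\lambda)$ for every $\lambda$.*

*Proof.* Let $S_t=\{a:\lambda_a>t\}$. Any two bases $B,B'$ satisfy
$$\lambda(B)-\lambda(B')=\int_{\mathbb R}\big(|B\cap S_t|-|B'\cap S_t|\big)\,dt.$$
By the greedy algorithm, a $\lambda$-optimal basis has $\operatorname{rk}(S_t)$ arms in $S_t$. A $\lambda$-optimal member of $\mathcal M[A]$ has $|A\cap S_t|+\operatorname{rk}(A\cup S_t)-|A|$ arms there. The difference is
$$|A\setminus S_t|-\big(\operatorname{rk}(A\cup S_t)-\operatorname{rk}(S_t)\big).$$
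This is the number of arms of $A\setminus S_t$ that fail to increase the rank when they are added to $S_t$ in our fixed order. Therefore
$$\ell_{\mathcal M[A]}(\lambda)=\int_{\mathbb R}\big|\{a\in A\setminus S_t: a\in\operatorname{span}(S_t\cup(A\cap P_a))\}\big|\,dt.\tag{2}$$
Apply the same formula to $B_I$ in the contraction by $I$. Since $I\cup(B_I\cap P_a)$ spans $P_a$, it gives
$$R_I(\lambda)=\int_{\mathbb R}\big|\{a\in B_I\setminus S_t: a\in\operatorname{span}(I\cup S_t\cup P_a)\}\big|\,dt.\tag{3}$$
An arm counted in (2) at a given $t$ belongs to some $B_{I_i}$ and lies in $\operatorname{span}(S_t\cup P_a)$. It is therefore counted in (3) for $I_i$ at the same $t$. ∎

The next lemma extracts a suitable contraction from an arbitrary certificate.

**Lemma 5.8.** *For every $k\in[d]$, there are an independent set $I$ of size $d-k$ and a vector $u$ with $|u|\le16dT_k$ such that, for all $\theta\in[0,1]$,*
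$$\|\lambda-\mu\|_u\le\theta\quad\Longrightarrow\quad R_I(\lambda)\le\theta.$$

*Proof.* Let $A$ consist of $k$ accepted arms of $G_k$, and let $v=v_k+(T_k/n)\mathbf 1$. Then $v$ is positive, $|v|=2T_k$, and $v$ certifies $\mathcal M[A]$. Set $\sigma_a=(2dv_a)^{-1/2}$. Let $\bar\lambda$ equal $\mu-\sigma$ on $A$ and $\mu+\sigma$ elsewhere.

We first show that $\ell_{\mathcal M[A]}(\bar\lambda)\le1$. Let $B$ be an optimal basis at $\bar\lambda$, and let $\lambda'$ equal $\bar\lambda$ on $A\cup B$ and $\mu$ elsewhere. Since $|A\cup B|\le2d$, we have $\|\lambda'-\mu\|_v\le1$. In addition, $\lambda'\le\bar\lambda$ and $\lambda'(B)=\bar\lambda(B)$. Hence
$$\ell_{\mathcal M[A]}(\bar\lambda)\le\ell_{\mathcal M[A]}(\lambda')\le1.$$

Choose $I$, disjoint from $A$, so that $A\cup I$ maximizes $\bar\lambda$ over $\mathcal M[A]$. For every $C\in\mathcal M/I$, the set $C\cup I$ is a basis, so $\bar\lambda(C)-\bar\lambda(A)\le1$. Equivalently,
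$$\sigma(C\triangle A)\le1+\mu(A)-\mu(C).$$
Since $A\in\mathcal M/I$, we have $\mu(A)\le\mu(B_I)$. Taking $C=B_I$ thus gives $\sigma(B_I\triangle A)\le1$. Writing $\Delta_C=\mu(B_I)-\mu(C)\ge0$, the triangle inequality gives
$$\sigma(C\triangle B_I)\le2+\Delta_C.$$
Set $u=8dv$. If $\|\lambda-\mu\|_u\le\theta$, then $|\lambda_a-\mu_a|\le\theta\sigma_a/2$ for all $a$. Therefore
$$\lambda(C)-\lambda(B_I)\le-\Delta_C+\theta(2+\Delta_C)/2\le\theta.\qquad∎$$

The linear dependence on $\theta$ means that further sampling recovers the error budget spent on earlier acceptances.

*Proof of Theorem 5.4.* Let $i(k)=\lceil\log_{16}T_k\rceil$. For each value $i$ that occurs, apply Lemma 5.8 to the largest $k$ with $i(k)=i$. This yields $I_i$ and $u_i$, with $|u_i|\le16d\cdot16^i$. With $i$ ranging over the values that occur, define
$$F_k=\mathcal M\Big[\bigcup_{i\le i(k)}B_{I_i}\Big],\qquad w_k=\sum_{i\le i(k)}4^{\,i(k)-i+1}u_i.$$
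The families are nested, the vectors are nondecreasing, and $F_k$ has level at least $|B_{I_{i(k)}}|\ge k$.

If $\|\lambda-\mu\|_{w_k}\le1$, then $\|\lambda-\mu\|_{u_i}\le2^{-(i(k)-i+1)}$ for each $i\le i(k)$. By Lemmas 5.7 and 5.8, $\ell_{F_k}(\lambda)\le\sum_{j\ge1}2^{-j}=1$. Thus we have a $1$-schedule, and
$$|w_k|\le64d\cdot16^{i(k)}\sum_{j\ge0}4^{-j}=O(dT_k).$$
Theorem 5.1 completes the proof. ∎

## 6 Lower Bounds

The bounds in this section apply to all correct algorithms, including randomized algorithms with unlimited computation.

**Theorem 6.1.** *There is a constant $C$ such that if $C\log n\le d\le n/(C\log n)$, then some shortest path instance, on a directed acyclic graph with at most $n$ edges, satisfies*
$$\Pi_\gamma=\Omega\left(\frac{\min\{nd,\sqrt{nd}/\gamma\}}{\log^6n}\right)\quad\text{for all }0\le\gamma\le\sqrt{nd}.$$
*For every fixed $d\ge4$, there are such instances with $\Pi_0=\Omega(n^{1-1/(d-2)})$. In both cases, every source-to-sink path has exactly $d$ edges.*

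The graph offers a sequence of mutually exclusive initial segments. A longer segment provides more accepted arms. However, it costs more to certify, and it leaves less of the error budget for the rest of the path.

*Proof.* Fix integers $J\ge2$ and $h,m\ge1$, and set
$$H=mh^2,\qquad q=H^{1/J},\qquad s_j=q^{-j/2},\qquad g_j=\sqrt H\,s_j.$$

*The graph.* It consists of the following internally disjoint paths, with parallel edges allowed.

- There are $J+2$ *bundles* $X_1,X_2,Y_1,\dots,Y_J$. Each has its own entry node, and $m$ paths of $h$ edges from that node to the sink.
- For $j=0,\dots,J$, *trunk* $j$ is a path of $j$ edges starting at the source.
- From the end of trunk $j$, a separate *branch* of $J+1-j$ edges leads to the entry of each of $X_1$, $X_2$, and $Y_i$ for $i>j$.

A solution consists of a *head*, which is a trunk and a branch, followed by a *tail* in a bundle. It has $d=J+1+h$ edges. The trunks and branches have $O(J^3)$ edges in total.

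The first edge of trunk $j\ge1$ has mean $-(1-s_j)$. The first edge of each tail in $Y_i$ has mean $-g_i$. All other means are zero. The edge lengths are the negated means, and the optimal reward is zero.

*Upper bound on $T_j$, for $j\in[J]$.* We certify the family of solutions that use trunk $j$. Fix a tail $P_0$ in $X_1$, and assign the following weights:

- $2(J+1)/s_j^2$ to every trunk or branch edge;
- $4h/g_i^2$ to every edge of $Y_i$, for $i\le j$;
- $4h/g_j^2$ to every edge of $P_0$.

Let $\lambda=\mu+z$, with $\|z\|_w\le1$. By Cauchy–Schwarz, the values of $z$ on two heads differ by at most $s_j$. Hence, replacing any head by a head that uses trunk $j$ loses at most $(1-s_j)+s_j=1$ at $\lambda$.

A tail $P$ that cannot be reached from trunk $j$ lies in some $Y_i$ with $i\le j$. Again by Cauchy–Schwarz,
$$\lambda(P)\le-g_i/2\le-g_j/2\le\lambda(P_0),$$
so $P$ can be replaced by $P_0$ at no loss. The family is therefore certified, and summing the weights gives
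$$T_j\le O(J^4)q^j+4\sum_{i\le j}q^i+4q^j=O(J^4q^j).\tag{4}$$

*Lower bounds on certificates.* Suppose that $w$ $(1+\gamma)$-certifies $F$. Suppose also that no member of $F$ uses a certain bundle, whose tails have mean $-g$. For a tail $P$ in this bundle, raise the mean of each of its edges by $w(P)^{-1/2}$, or by an arbitrarily large amount if $w(P)=0$. This does not affect the members of $F$, and $P$ is reachable from trunk $0$ by a head of mean zero. Hence
$$h\,w(P)^{-1/2}-g+\ell_F(\mu)\le1+\gamma.$$
Summing the resulting bound on $w(P)$ over the $m$ tails gives
$$|w|\ge H/(1+\gamma+g-\ell_F(\mu))^2.$$

If $F$ has accepted a non-trunk edge, then all its members use the same bundle, so $X_1$ or $X_2$ is unused. If $F$ has accepted an edge of trunk $j$, then $Y_j$ is unused and $\ell_F(\mu)\ge1-s_j$. Consequently:

- (a) If a non-trunk edge is accepted, then $|w|\ge H/(1+\gamma)^2$.
- (b) If an edge of trunk $j$ is accepted, then $|w|\ge H/(g_j+s_j+\gamma)^2$.
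- (c) If both hold, then $|w|\ge H/(s_j+\gamma)^2$.

*Every schedule is late.* Let $\rho=\min\{H,\sqrt H/\gamma,H/\gamma^2\}$. Consider a $(1+\gamma)$-schedule of length $J$, and an accepted edge of $F_1$. There are three cases.

1. It is a non-trunk edge. By (a), $|w_1|\ge\rho/4$.
2. It lies on trunk $j$, and $q^j\ge\rho$. By (b) and $s_j\le g_j$, we have $|w_1|\ge\min\{q^j,H/\gamma^2\}/9\ge\rho/9$.
3. It lies on trunk $j$, and $q^j<\rho$. Then $j<J$, because $q^J=H\ge\rho$. All members of $F_{j+1}\subseteq F_1$ use trunk $j$, and they share at least $j+1$ edges. Hence a non-trunk edge is also accepted. By (c) and $H/\gamma^2\ge\rho^2$,
$$|w_{j+1}|\ge\min\{Hq^j,H/\gamma^2\}/4\ge\rho q^j/4.$$

In every case, $\sum_{k\le J}q^{-k}|w_k|\ge\rho/(9q)$. Lemma 5.2 and (4) now give
$$\Pi_\gamma=\Omega\big(\rho/(qJ^5)\big).\tag{5}$$

*Choice of parameters.* For the first claim, take
$$J=\lceil\log_2(nd)\rceil,\qquad h=d-J-1,\qquad m=\Big\lfloor\frac{n}{2(J+2)h}\Big\rfloor.$$
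For a sufficiently large $C$, we have $h\ge d/2$ and $m\ge1$, and the graph has at most $n$ edges. Moreover, $\Omega(nd/\log n)\le H\le nd$, so $q\le2$. For $\gamma\le\sqrt{nd}$,
$$\rho\ge\frac H{nd}\min\{nd,\sqrt{nd}/\gamma\},$$
and the claim follows from (5). For the second claim, apply (5) with $J=d-2$, $h=1$, $m=\Theta(n)$ and $\gamma=0$. ∎

**Theorem 6.2.** *For every even $d\ge4$, some matroid instance of rank $d$ has $\Pi_0=\Omega(d)$.*

Here there are two arms that are unusually cheap to accept, and the error budget suffices for only one of them.

*Proof.* Let $r=d/2$. The matroid is a direct sum of two components of rank $r$. The *ordinary* arms of component $i$ are the nonzero vectors of $\mathbb F_2^r$ under linear independence, each in $m_i$ parallel copies, where $m_1=1$ and $m_2=r^2$. There are $n_i=m_i(2^r-1)$ of them, and they have mean zero. Component $i$ also has a freely added arm $f_i$, which forms a basis with any $r-1$ independent ordinary arms of that component. Its mean is $-2/3$.

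*Upper bounds on $T_1$ and $T_{r+1}$.* Give weight $144/r$ to each ordinary arm of component $i$, and weight $144$ to $f_i$. The total is at most $288n_i/r$. If $\|\lambda-\mu\|_w\le1$, then $\lambda_{f_i}\ge-3/4$, and among any $r$ ordinary arms of the component, one has value at most $1/12$. Replacing the lightest arm of an ordinary basis by $f_i$ therefore loses at most $5/6$. In particular, $T_1\le288n_1/r$.

As in (1), giving weight $72r$ to each of the $2^r$ arms of component $1$ bounds the loss of a fixed ordinary basis of that component by $1/6$. Losses add over components, so this basis can be accepted together with $f_2$. Hence
$$T_{r+1}\le288n_2/r+72r2^r\le432n_2/r.$$

*Lower bounds on certificates.* Suppose that $w$ certifies a family that has accepted an ordinary arm of component $i$, with vector $x$. That component contains $m_i(2^r-2)/2\ge n_i/3$ disjoint pairs of arms with vectors $y$ and $x+y$. No basis contains both arms of such a pair together with the accepted arm. Raising both means of a pair by $2$ thus creates a loss of at least $2$. Each pair must therefore have weight greater than $1/4$, and
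$$|w|\ge n_i/12.\tag{6}$$

Suppose instead that $f_2$ is accepted. Raising all the means of an ordinary basis of component $2$ by $2$ creates a loss greater than $1$. Every such basis must therefore have weight greater than $1/4$. By symmetry, a uniformly random ordinary basis contains each ordinary arm with probability $r/n_2$. Hence
$$|w|\ge n_2/(4r)\ge n_1/12.\tag{7}$$

*Every schedule is late.* Consider a $1$-schedule of length $r+1$. If $F_1$ has accepted an arm other than $f_1$, then $|w_1|\ge n_1/12$, by (6) or (7). Otherwise, it has accepted $f_1$. The family $F_{r+1}$ must have accepted an arm of component $2$. This arm cannot be $f_2$, since $f_1$ and $f_2$ together lose $4/3$ at $\mu$. By (6), $|w_{r+1}|\ge n_2/12$.

In both cases, $|w_1|/n_1+|w_{r+1}|/n_2\ge1/12$. On the other hand, $T_1/n_1+T_{r+1}/n_2\le720/r$. Lemma 5.2 gives $\Pi_0=\Omega(r)$. ∎

## 7 Discussion

In PAC-CPE, accepting an arm early can delay later acceptances by a polynomial factor. The worst-case price is $\widetilde\Theta(nd)$, and doubling the permitted error only reduces it to $\widetilde\Theta(\sqrt{nd})$. For matroids it is $\Theta(d)$.

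These results are statistical and concern the limit $\delta\to0$. We do not claim that PSA is computationally efficient. The matroid lower bound uses exponentially many arms in $d$, and we have not determined the price for spanning trees or for matchings.

## A Proofs of Theorem 5.1 and Lemma 5.2

We regard the reward sequence of each arm as drawn in advance. A standard Gaussian vector $Z\in\mathbb R^n$ satisfies, for $x\ge0$,
$$\Pr(\|Z\|_2>\sqrt n+x)\le e^{-x^2/2}.\tag{8}$$

*Proof of Theorem 5.1.* We first prove correctness. Given the pilot sample, the count vectors $N$ in Step 3 are deterministic, and each $\|\hat\mu-\mu\|_N$ is distributed as $\|Z\|_2$. The same holds for the fresh sample of Step 4, given the preceding history. By (8) and a union bound, all of these at most $d+1$ norms are at most $\beta$ with probability at least $1-\delta$.

On this event, whenever the test in Step 3 passes, $N$ $\epsilon'$-certifies $F_k$ at $\mu$. Lemma 5.6 with $\theta=0$ then gives
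$$\ell_F(\mu)\le\max\{0,\epsilon'-|N|^{-1/2}\}=\epsilon'-s.$$
The bound $\ell_F(\mu)\le\epsilon'-s$ also holds initially. In Step 4, the estimation error has Euclidean norm at most $s/\sqrt{2d}$, so selecting the empirically best member of $F$ loses at most $s$ more. Hence PSA is $\epsilon'$-correct.

We now bound the acceptance times. Asymptotic notation here refers to $\delta\to0$, with the instance and the planner fixed. Since $|w_K|$ is bounded, we always have $|N|=O(\Lambda)$, and PSA makes $O(\Lambda^2)$ pulls in every run.

Let $\mathcal E$ be the event that $\|\nu-\mu\|_\infty\le\Lambda^{-1/5}$, and that $\|\hat\mu-\mu\|_N\le\Lambda^{1/4}$ for each of the $K$ count vectors. By (8), $\mathcal E$ fails with probability $\exp(-\Omega(\Lambda^{1/10}))$. Its complement therefore contributes $o(1)$ to $\mathbb E\tau_k$.

On $\mathcal E$, we have $\|\nu-\mu\|_N=O(\Lambda^{3/10})$. Since $\beta=\Lambda^{1/2}+O(1)$, for small $\delta$ every $\lambda$ considered in a test satisfies
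$$\|\lambda-\nu\|_N\le\Lambda^{1/2}+O(\Lambda^{3/10})\le\sqrt\alpha.$$
As $N\ge\alpha w_k$, this implies $\|\lambda-\nu\|_{w_k}\le1$. All tests therefore pass, and for the index $k$ in the theorem,
$$\tau_k\le n\lceil\Lambda^{1/2}\rceil+n+\alpha\rho T_k(\nu).$$

Finally, let $(v_k,G_k)$ be optimal at $\mu$, and let $\theta=\|\nu-\mu\|_{v_k}$. On $\mathcal E$, $\theta$ tends to zero uniformly. By the triangle inequality, $v_k/(1-\theta)^2$ $\epsilon$-certifies $G_k$ at $\nu$. Thus $T_k(\nu)\le(1+o(1))T_k(\mu)$. Since $\alpha/\Lambda\to1$, the claim follows. ∎

*Proof of Lemma 5.2.* We may assume $c>0$. Fix $\eta\in(0,1)$ and let $b=c/y_K$. Let $W$ be the finite set of vectors whose entries are multiples of $\eta$ in $[0,b/(1-\eta)+\eta]$.

Consider $w\in W$ and a family $F$ that $w$ does not $\epsilon'$-certify at $\mu$. Choose $\lambda$ with $\|\lambda-\mu\|_w\le1$ and $\ell_F(\lambda)>\epsilon'$. Let $E_{w,F}$ be the event that the algorithm holds $F$ at a time when each arm $a$ has been pulled at most $(1-\eta)\Lambda w_a$ times. By correctness, $\Pr_\lambda(E_{w,F})\le\delta$.

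This event depends only on the algorithm's random seed and on the first $\lfloor(1-\eta)\Lambda w_a\rfloor$ rewards of each arm $a$. Under $\mu$ and under $\lambda$, these rewards form Gaussian vectors with identity covariance, whose means are at distance at most $\sqrt{(1-\eta)\Lambda}$. Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma gives
$$\Pr\nolimits_\mu(E_{w,F})\le\Phi\big(\Phi^{-1}(\delta)+\sqrt{(1-\eta)\Lambda}\big).$$
The right-hand side tends to zero, because $\Phi^{-1}(\delta)=-(1+o(1))\sqrt\Lambda$. There are finitely many pairs $(w,F)$, so with probability $1-o(1)$ none of these events occurs. Assume that this is the case.

If $\tau_K>b\Lambda$, then $\sum_ky_k\tau_k/\Lambda\ge c$. Otherwise, let $F_k$ be the first family of level at least $k$ that the algorithm holds. Obtain $w_k$ by dividing the pull counts at that time by $(1-\eta)\Lambda$ and rounding up to multiples of $\eta$. Then $w_k\in W$, and $w_k$ must $\epsilon'$-certify $F_k$, since otherwise $E_{w_k,F_k}$ would have occurred. Hence $(w_k,F_k)_{k\le K}$ is an $\epsilon'$-schedule, and
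$$c\le\sum_ky_k|w_k|\le\sum_ky_k\Big(\frac{\tau_k}{(1-\eta)\Lambda}+n\eta\Big).$$

In both cases, $\sum_ky_k\tau_k/\Lambda\ge(1-\eta)(c-n\eta\sum_ky_k)$. Taking expectations, and letting $\delta\to0$ and then $\eta\to0$, proves the first claim. The second follows from
$$\sum_ky_k\,\mathbb E\tau_k\le\Big(\max_k\frac{\mathbb E\tau_k}{T_k}\Big)\sum_ky_kT_k.\qquad∎$$
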